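# THE SPIKED COVARIANCE MODEL AS A SIGNAL PLUS NOISE EXPERIMENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper concerns inference about the leading eigenvector $v$ in the Gaussian covariance model with one spike. The dimension is arbitrary, and $v$ may have any prior distribution that obeys a law of large numbers for information. It is shown that $n$ observations are asymptotically worth as much as one observation of $v$ in white noise of variance $1/(ns_*)$, in every decision problem with bounded loss and $e^{o(n)}$ actions. The number $s_*$ is explicit and does not depend on the problem. The comparison holds up to an arbitrarily small change in $s_*$, for all but countably many values of the spike, with signal strength treated as a nuisance parameter. It does not require that $v$ can be estimated consistently. The bound on the number of actions cannot be relaxed.

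*Key words and phrases:* Bernoulli factory, comparison of experiments, Gaussian sequence model, principal component analysis, spiked covariance model.

## 1. Introduction

Much of nonparametric statistics is carried out in the signal plus noise model, where an unknown vector is observed once in Gaussian white noise. Many other experiments are asymptotically equivalent to it (Brown and Low (1996), Nussbaum (1996)), so a result proved there need not be proved again. One would like the same for Principal Component Analysis (PCA). In the spiked model of Johnstone (2001), with dimension $N$ proportional to the sample size $n$, the sample eigenvalues have a phase transition (Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)). Paul (2007) showed that above the transition a sample eigenvector consists of a signal part and a uniformly distributed noise part. In his Section 2.4 he raised the question of what this resemblance to signal plus noise models implies for inference. His theorems describe one statistic. When the eigenvector is smooth, sparse or otherwise structured, the sample may contain much more.

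Later work has two strands. One treats eigenvectors that can be estimated consistently, and gives minimax rates (Birnbaum, Johnstone, Nadler and Paul (2013)) and efficient estimates of linear functionals (Koltchinskii, Löffler and Nickl (2020)). The other puts a prior on the eigenvector and computes the mutual information and the mean squared error. For independent coordinates see Lesieur, Krzakala and Zdeborová (2015), Miolane (2017) and Lelarge and Miolane (2019). For general priors see Aubin, Loureiro, Maillard, Krzakala and Zdeborová (2019) and Chen, Mourrat and Xia (2022). An effective Gaussian channel appears in these formulas, as in the decoupling principle of Guo and Verdú (2005) and the analysis of message passing (Montanari and Venkataramanan (2021)). Barbier and Panchenko (2022) prove decoupling of finitely many coordinates under product priors. Zou and Reeves (2026) compare free energies and posterior errors with those of Gaussian models, and Bresler and Harbuzova (2025) give reductions to the spiked Wigner model.

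A formula for the mutual information has an error of $o(n)$, whereas the power of a test may depend on one bit. Such formulas therefore do not say whether the effective channel also governs tests, model selection, confidence statements or nonlinear functionals. This paper shows that it does.

The observations are i.i.d. vectors $X_1,\ldots,X_n$ from $N(0,I+hvv^T)$, where $v$ is a unit vector in $\mathbb R^N$ and $\ell=1+h$ is the spike. They are compared with $Y=\sqrt{ns}\,v+z$, where $z\sim N(0,I)$. One value of $s$, determined by $h$ and the prior, matches the optimal risks in all decision problems with $e^{o(n)}$ actions. No independence of the coordinates of $v$ is assumed, and no relation between $N$ and $n$. For the uniform prior this value is the one that can be read off from Paul's limiting angle. The results are for one spike and Gaussian data, and they make no claim about computation.

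The proof exchanges observations for precision in $Y$, a small block at a time. The rate of exchange is the Fisher information at the *posterior mean* of $v$, even though that point stays at a fixed distance from $v$. The main new tool is Proposition 3, a dimension-free simulation theorem with exponentially small error. Its positive expansion adapts the coin simulation method of Nacu and Peres (2005). Other total variation reductions from a Gaussian source are in Lou, Bresler and Pananjady (2025). The exchanges follow the characteristics of a Hamilton–Jacobi equation, an approach to the likelihood due to Mourrat (2021). Comparison of experiments with a fixed number of actions is classical (Torgersen (1991)).

Section 2 states the results. Section 3 introduces hybrid experiments and the exchange inequalities. Sections 4 and 5 prove the theorems. Appendix A treats statistics with few values, and Appendix B treats the likelihood and the posterior.

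## 2. Discussion of the Results

Throughout, $h>0$ is fixed, $N=N(n)$ is arbitrary, and limits are taken as $n\to\infty$. The letters $\zeta$, $z$ and $\mathbf Z$ denote standard Gaussian scalars, vectors and matrices. An observation of $\theta$ with *precision* $r$ is $\sqrt r\theta+z$. By sufficiency, it can be split into independent observations whose precisions add up to $r$, and such observations can be merged. The positive constants $C$ and $c_0$ may change from line to line.

### 2.1. The effective precision

Let $v$ have a prior $\Pi=\Pi_n$ on the unit sphere. Since the sign of $v$ is not identified, take $\Pi$ symmetric. Call $\Pi$ *regular* if there is a nonrandom function $\psi$ such that, for every $s\ge0$ and $Y=\sqrt{ns}\,v+z$,

$$\frac1n\log\int \exp\Big(\sqrt{ns}\,\langle u,Y\rangle-\frac{ns}{2}\Big)\Pi(du)\to\psi(s)\quad\text{in probability}. \tag{1}$$

This condition involves only the signal plus noise model. It excludes, for instance, a mixture of a sparse prior and a dense one. Define, for $0\le q\le1$ and $c<h$,

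$$g(q)=\frac{hq-\log(1+hq)}2,\qquad J(q)=2g'(q)=\frac{h^2q}{1+hq},\qquad g^*(c)=-\frac12\Big(\frac ch+\log\Big(1-\frac ch\Big)\Big).$$

Then $g(q)+g^*(c)\ge cq/2$, with equality when $c=J(q)$. If $\|\theta\|^2=q$, then $J(q)$ is the Fisher information of $N(0,I+h\theta\theta^T)$ in directions orthogonal to $\theta$.

Let $s_-\le s_+$ be the smallest and largest maximizers of

$$\psi(s)-g^*(s),\qquad 0\le s<h. \tag{2}$$

For $s>0$ the derivative of $g^*$ is strictly decreasing in $h$. Hence the intervals $[s_-,s_+]$ are ordered in $h$, and $s_-=s_+$ for all but countably many $h$. The common value is denoted by $s_*$.

### 2.2. Comparison of risks

A decision problem consists of finite action sets $\mathcal A_n$ and losses $W_n(v,a,\omega)\in[0,1]$ that are even in $v$. Here $\omega$ is an optional observed variable, independent of everything else. It allows the loss to be an average over any number of subproblems, such as a loss averaged over the entries of $vv^T$. The problem is *subexponential* if $\log|\mathcal A_n|=o(n)$.

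The risks in the spiked covariance and signal plus noise models are

$$\mathcal R_{SC}=\lim_{\epsilon\downarrow0}\limsup_{n}\ \inf_T\sup_{|h'-h|\le\epsilon}\mathbb E_{h'}W_n(v,T(X_1,\ldots,X_n,\omega),\omega),$$

$$\mathcal R_{SN}(s)=\lim_{\epsilon\downarrow0}\limsup_{n}\ \inf_T\sup_{|s'-s|\le\epsilon}\mathbb E_{s'}W_n(v,T(Y,\omega),\omega).$$

Here $v\sim\Pi$ and $T$ ranges over randomized rules. Thus signal strength is a nuisance parameter in the usual local minimax sense.

**Theorem 1.** *Suppose that $\Pi$ is regular. Then, in every subexponential decision problem,*

$$\mathcal R_{SC}\ge\mathcal R_{SN}(s)\qquad\text{for all } s>s_+.$$

**Theorem 2.** *Under the same conditions,*

$$\mathcal R_{SC}\le\mathcal R_{SN}(s)\qquad\text{for all } 0<s<s_-.$$

In particular, $\mathcal R_{SC}=\mathcal R_{SN}(s_*)$ when $s_*>0$ and $\mathcal R_{SN}$ is continuous at $s_*$. A sharp threshold in the signal plus noise model becomes a sharp threshold for PCA. Both theorems also hold along any subsequence of sample sizes.

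### 2.3. Some consequences

Suppose first that $\Pi$ is uniform and $N/n\to\gamma\in(0,\infty)$. Laplace's method gives $2\psi(s)=s-\gamma\log(1+s/\gamma)$, so

$$s_*=\frac{((\ell-1)^2-\gamma)_+}{\ell}. \tag{3}$$

The squared cosine between $Y$ and $v$ tends to $s/(s+\gamma)$. At $s=s_*>0$ this equals $(1-\gamma/h^2)/(1+\gamma/h)$, the squared limit in Theorem 4 of Paul (2007). So the noise level suggested by the sample eigenvector is the noise level of the whole experiment.

Suppose next that $v$ can be estimated consistently from $Y$ for every $s>0$, as under the smoothness assumptions of functional data analysis. Then (1) holds with $\psi(s)=s/2$, by (17) below, and $s_*=(\ell-1)^2/\ell$. Above the transition this exceeds (3) by the factor $(1-\gamma/(\ell-1)^2)^{-1}$, which is the variance inflation in Theorem 5 of Paul (2007). Structure therefore lowers the noise level itself, in addition to its usual effect on estimation at a given noise level.

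If $\Pi$ is uniform on an orbit of a compact group of orthogonal matrices, the Gaussian Poincaré inequality shows that the left side of (1) has variance $O(1/n)$. Every subsequence then has a further subsequence along which $\Pi$ is regular. Taking signed permutations gives frequentist statements, for equivariant rules in invariant problems, at *any* deterministic sequence of eigenvectors.

As a concrete case, let $N/n\to\gamma$ and let the loadings have independent random signs. Let them have equal magnitude, except at $\lfloor N^{1-\beta}\rfloor$ uniformly chosen positions where they are $\sqrt{2r\log N}$ times larger, $0<\beta<1$. These positions carry $o(n)$ bits and a vanishing share of the norm. Thus

$$\psi(s)=\gamma\,\mathbb E\log\cosh\big(s/\gamma+\sqrt{s/\gamma}\,\zeta\big)-s/2 .$$

Finding all the large loadings is a subexponential problem. Given $Y$, the Bayes rule selects the largest $|Y_i|$, and a comparison of Gaussian extremes gives its threshold. Hence exact selection from the $X_i$ is possible with probability tending to one if $rs_*/\gamma>(1+\sqrt{1-\beta})^2$. Under the reverse inequality every rule fails with probability tending to one. Here $v$ is not consistently estimable, and the limiting mutual information does not depend on $r$ or $\beta$.

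### 2.4. Limits of the comparison

**Theorem 3.** *For all $h>0$ and $\epsilon>0$ there are a regular prior, a decision problem with at most $e^{\epsilon n}$ actions, and an $s>s_+$ such that $\mathcal R_{SC}<\mathcal R_{SN}(s)$.*

So the rate $e^{o(n)}$ is exact, and the comparison cannot be strengthened to full Le Cam equivalence.

The nuisance parameter is also needed. Let $v=(\pm a,\sqrt{1-a^2}\,u)$, where $u$ is uniform on the sphere and $a$ is equally likely to be $a_0$ or $a_0+n^{-1/2}$. Let $N$ grow so fast that the last $N-1$ coordinates of the data are indistinguishable from noise. Then $\psi(s)=a_0^2s/2$ and $s_*=J(a_0^2)$. If $h$ is known exactly, the information about $a$ per observation is $2s_*/(1+ha_0^2)$. With known signal strengths, the problem of deciding the value of $a$ would therefore contradict Theorem 1 when $ha_0^2<1$, and Theorem 2 when $ha_0^2>1$.

## 3. Representation of the Risks by Hybrid Experiments

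Fix a regular prior and a subexponential problem. The variable $\omega$ is suppressed, since every bound below is uniform over rules and can be applied given $\omega$.

A *version* of $(t,s)\in[0,\infty)^2$ is a sequence of data sets $D=(\mathbf X,Y)$ with

$$\mathbf X=v\xi^T+\mathbf Z,\qquad Y=Av+z,\qquad \xi\in\mathbb R^k,\quad k/n\to t.$$

Here $v$, $(\xi,A)$, $\mathbf Z$ and $z$ are independent, and $\|\xi\|^2/n\to ht$ and $A/\sqrt n\to\sqrt s$ in probability. Omit $\mathbf X$ if $t=0$ and $Y$ if $s=0$. Let $\mathcal R(t,s)$ be the supremum over versions of the upper limit of the Bayes risk.

A version is *standard* if $k=\lfloor tn\rfloor$, $\xi\sim N(0,hU_1^2I)$ given $U_1$, and $A=U_2\sqrt{ns}$. The unobserved factors $U_1,U_2$ are independent, and each is uniform on an interval $[1-\nu_n,1]$ with its own $\nu_n\to0$. To *shrink* a matrix $\mathbf B$ by $u\in[0,1]$ is to replace it by $u\mathbf B+\sqrt{1-u^2}\,\mathbf Z'$.

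**Lemma 1.** *Let $\mathbf B=v\xi^T+\mathbf Z$ have $k$ columns, where $k/n\to t>0$ and $\|\xi\|^2/n\to ht$ in probability. Suppose that $\mathbf Z$ is independent of $(v,\xi,G)$ for some variable $G$. Then a randomization of $\mathbf B$ can be coupled to equal $v\xi'^T+\mathbf Z'$ with probability tending to one, where $(\xi',\mathbf Z')$ is as in a standard version and is independent of $(v,G)$. The same holds for $Av+z$ with $A/\sqrt n\to\sqrt s>0$, the randomization being shrinkage by a factor $U\to1$.*

**Proof.** Obtain $\lfloor tn\rfloor$ columns by appending noise, or by rotating at random and deleting columns. Multiply on the right by a Haar orthogonal matrix, and shrink by $U$ uniform on $[1-\nu_n,1]$. Given $(v,\xi,G)$, the rotation and $U$, the noise is still standard. The new scores have uniform direction and length $U\|\xi\|$.

Let $\nu_n\to0$ so slowly that $\|\xi\|/\sqrt{htn}-1=o_P(\nu_n)$ and $\sqrt n\nu_n\to\infty$. Then the conditional law of $U\|\xi\|$ is within $o_P(1)$, in total variation, of the law of $U\sqrt{htn}$. The same is true of the length of standard scores. For $Av+z$, omit the rotation. ∎

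Thus the supremum defining $\mathcal R$ may be restricted to standard versions, and $\mathcal R$ is nonincreasing in each argument. By the minimax theorem, the suprema over $h'$ and $s'$ in Section 2.2 can be replaced by least favorable priors. A diagonal argument then gives

$$\mathcal R_{SC}=\mathcal R(1,0),\qquad \mathcal R_{SN}(s)=\mathcal R(0,s). \tag{4}$$

Let $L_n(k,s)$ be the marginal likelihood ratio, against pure noise, of $k$ observations from $N(0,I+h_nvv^T)$ together with $\sqrt{ns}\,v+z$. It is evaluated at these data.

**Proposition 1.** *If $h_n\to h$, $k_n/n\to t$ and $s_n\to s$, then, in $L^1$,*

$$\frac1n\log L_n(k_n,s_n)\to\Phi(t,s):=\max_{0\le c<h}\{\psi(s+tc)-tg^*(c)\}. \tag{5}$$

This is a formula of the kind in Chen, Mourrat and Xia (2022). Appendix B proves it under (1) alone.

The functions $\psi$ and $\Phi(t,\cdot)$ are convex, with slopes in $[0,1/2]$, by (17). Let $q(t,s)$ be twice the right derivative of $\Phi(t,\cdot)$ at $s$. Call $(t,s)$ *smooth* if $s>0$ and $q(t,\cdot)$ is continuous at $s$. For each $t$, all but countably many $s$ are smooth.

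Let $t,s>0$. Allowing negative $c\ge -s/t$ in (5) does not change the maximum. Writing it as a maximum over $s+tc$ and differentiating in $s$ shows that $c=J(q(t,s))$ is the largest maximizer. For $0<u\le t$, convexity of $g^*$ gives

$$\Phi(t-u,s+uc')\le\Phi(t,s)+ug^*(c')$$

for $c'$ near $c$, with equality at $c'=c$. A convex function touched from above by a smooth one has the same derivative at the point of contact. Hence

$$q\big(t-u,\ s+uJ(q(t,s))\big)=q(t,s),\qquad 0\le u\le t. \tag{6}$$

The next lemma is also proved in Appendix B.

**Lemma 2.** *Let $D$ be a standard version of a smooth point $(t,s)$. Put $m=\mathbb E(v\mid D)$ and $q=q(t,s)$.*

(a) *Both $\|m\|^2$ and $\langle m,v\rangle$ tend to $q$ in probability.*

(b) *If $d=o(n)$, the sum of the $d$ largest eigenvalues of $\mathrm{Cov}(v\mid D)$ tends to zero in $L^1$.*

(c) *Let $m_0$ be a statistic with $\|m_0-m\|=o_P(1)$, and let $u>0$ and $a>u\{q(t,s+u)-q\}/2$. If $0\le\varphi\le1$ and $\mathbb E\{\varphi(D,\sqrt{nu}\,m_0+z')\mid D\}\le e^{-an}$, then $\mathbb E\varphi(D,\sqrt{nu}\,U_2v+z')\to0$.*

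*Parts* (a) *and* (b) *also hold if $Y$ is replaced by two such vectors, with separate factors $U$, whose nominal precisions add up to $ns$.*

Both main theorems are consequences of the following exchange inequalities.

**Proposition 2.** *Given $\epsilon\in(0,1/2)$ and $q_0>0$, there are $K,\eta>0$ with the following property. Let $(t,s)$ be smooth, $q=q(t,s)$ and $\delta>0$, and suppose that*

$$q(t,s+K\delta)\le q+\eta. \tag{7}$$

(a) *If $q=0$ or $q\ge q_0$, then $\mathcal R(t+\delta,s)\ge\mathcal R\big(t,s+\delta(J(q)+\epsilon)\big)$.*

(b) *If $q\ge q_0$, then $\mathcal R(t+\delta,s)\le\mathcal R\big(t,s+\delta(1-\epsilon)J(q)\big)$.*

## 4. Proof of Theorem 1

Take a small $\sigma>0$, and put $c=J(q(1,\sigma))$ and $\epsilon=\sigma/8$. By (6), $J(q(t,s))\le c$ at all points with

$$s\le\sigma+(1-t)c. \tag{8}$$

If $q(1,\cdot)$ vanishes somewhere on $(0,\infty)$, take $\sigma$ so small that $c=0$, and put $q_0=1$. Otherwise put $q_0=q(1,\sigma/8)>0$. Take $K,\eta$ from Proposition 2. Choose $\delta$, the reciprocal of an integer, with $h\delta\le\sigma/8$ and $2K\delta/\eta\le\sigma/4$.

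Construct a path of smooth points, starting at $(1-\delta,s)$ with $\sigma/4\le s\le\sigma/2$. From $(t,s)$, with $q=q(t,s)$, move as follows.

(i) If (7) fails, go to $(t,s')$ with $K\delta\le s'-s\le2K\delta$. This increases $q$ by more than $\eta$.

(ii) If (7) holds and $t>0$, go to $(t-\delta,s')$ with $J(q)+\epsilon\le(s'-s)/\delta\le J(q)+2\epsilon$. By (6), this does not decrease $q$.

There are at most $1/\eta$ moves of type (i). By induction the path satisfies $s\le3\sigma/4+(1-\delta-t)(c+\sigma/4)$, and hence (8). So $q=0$ throughout if $c=0$. Otherwise $q\ge q_0$ at the start, by (6), and therefore throughout.

By monotonicity and Proposition 2(a), $\mathcal R(t+\delta,s)$ does not increase along the path. The path ends at a point with $t=0$ where (7) holds. One more application of Proposition 2(a) gives

$$\mathcal R(1,0)\ge\mathcal R(0,\sigma+c).$$

As $\sigma\downarrow0$, every limit point of $c$ maximizes (2). The theorem follows from (4).

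It remains to prove Proposition 2(a). This uses the following result, proved in Appendix A.

**Proposition 3.** *For every sufficiently small $\epsilon>0$ there are $\eta'>0$ and $k_0$, depending only on $\epsilon$, with the following property. Let $P_\theta$, $\theta\in\mathbb R^N$, be the law of a randomization of $\theta+z$. Suppose that its Fisher information at $\theta_0$ is at most $\epsilon^9I$. Let $T$ be a randomized statistic of $k\ge k_0$ independent draws from $P_\theta$, with at most $e^{\eta'k}$ values. Then there are a randomized statistic $T'$ of one observation of $\theta$ with precision $\epsilon k$, and a function $0\le\varphi\le1$, such that*

$$d_{TV}\big(\mathcal L_\theta(T),\mathcal L_\theta(T')\big)\le\mathbb E\varphi(\sqrt{13k}\,\theta+z)\qquad\text{for all }\theta, \tag{9}$$

*and the right side is at most $e^{-\eta'k}$ at $\theta=\theta_0$.*

The construction of $T'$ and $\varphi$ is explicit, so it is measurable in any auxiliary variables.

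### 4.1. Proof of Proposition 2(a)

Choose $\epsilon_1>0$ with $(J(q)+2\epsilon_1)/(1-\epsilon_1)+\epsilon_1<J(q)+\epsilon$ for all $q\le1$. Put $k=\lfloor\delta n\rfloor$. Take a standard version of $(t,s+\delta(J(q)+\epsilon))$ and write $\theta=U_2v$. Split it into a standard version $D$ of $(t,s)$ and two observations $Y_1,Y_2$ of $\theta$, with precisions $k(J(q)+2\epsilon_1)/(1-\epsilon_1)$ and $k\epsilon_1$.

Let $e=m/\|m\|$, or a fixed unit vector if $m=0$. Put $m_0=\sqrt q\,e$ and $\alpha=\langle e,\theta\rangle$. A superscript $\perp$ denotes projection orthogonal to $e$. By Lemma 2, $\|m_0-m\|\to0$ and $\alpha\to\sqrt q$ in probability.

The plan is to write a new observation as a part that is linear in $\theta$, which $Y_1$ supplies, and a part with almost no Fisher information at $m_0$.

**An auxiliary experiment.** Let $B$ be large. Choose $h'$ so that $N(0,h')$, conditioned on $[-B,B]$, has variance $h$. Call the conditioned density $p$, and note that $h'-h=O(e^{-c_0B^2})$. For $q\ge q_0$ let

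$$\tau=\mathrm{sign}\big(\alpha-\sqrt q+\zeta/\sqrt{\Lambda_0}\big),\qquad \Lambda_0=\frac{\pi B^4}{2h'^2q}.$$

For $q=0$ let $\tau=0$ and $\Lambda_0=0$. Draw $\xi$ from the density $p(\xi)\{1+\tau(h-\xi^2)/B^2\}$, and report only

$$x=\xi\alpha+\zeta',\qquad R=(\xi-\phi(x))\theta^\perp+\sqrt{\epsilon_1}\,z^\perp. \tag{10}$$

Here $\phi(x)$ is $\mathbb E(\xi\mid x)$ computed at $\theta=m_0$. Both $|\xi|$ and $|\phi|$ are at most $B$. So, given $D$, the pair $(x,R)$ is a randomization of an observation of $\theta$ with precision $\Lambda_0+B^2+4B^2/\epsilon_1$. This is at most $\Lambda:=CB^4$, where $C$ depends only on $h,q_0,\epsilon_1$.

**Its Fisher information.** At $\theta=m_0$, $\xi$ has density $p$ and $R$ is pure noise. The score for $\theta^\perp$ is $\mathbb E(\xi-\phi(x)\mid x)R/\epsilon_1=0$. If $q=0$, the score for $\alpha$ is $x\,\mathbb E\xi=0$. If $q\ge q_0$, it is

$$\mathbb E\Big(\xi\zeta'+\frac{h-\xi^2}{h'\sqrt q}\ \Big|\ x\Big). \tag{11}$$

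To bound this, let $\xi\sim N(0,h')$ for the moment, with $x=\sqrt q\,\xi+\zeta'$ and $\Omega=\{|\xi|\le B\}$. If $\mathbb E(V\mid x)=0$, then

$$\frac{\mathbb E(V1_\Omega\mid x)^2}{\mathbb P(\Omega\mid x)}\le2\,\mathbb E(V^2\mid x)\,\mathbb P(\Omega^c\mid x).$$

This is the Cauchy–Schwarz inequality, applied on $\Omega^c$ if $\mathbb P(\Omega\mid x)\ge1/2$ and on $\Omega$ otherwise. The right side has expectation at most $2(\mathbb EV^4)^{1/2}\mathbb P(\Omega^c)^{1/2}$. Gaussian regression shows that $\mathbb E(V\mid x)=0$ for

$$V=\xi\zeta'+\frac{h'-\xi^2}{h'\sqrt q}\qquad\text{and}\qquad V=\xi-\frac{h'\sqrt q}{1+h'q}\,x.$$

The first choice shows that (11) has variance at most $Ce^{-c_0B^2}$. The second shows that $\mathbb E\phi(x)^2\to J(q)$ as $B\to\infty$. Both statements are uniform in $q\in[q_0,1]$, and $\phi=0$ when $q=0$.

Since $\Lambda$ is polynomial in $B$, one can fix $B$ so large that Proposition 3 applies to the parameter $\sqrt\Lambda\theta$, with $\epsilon_1/\Lambda$ in place of $\epsilon$. Take it also so large that $\mathbb E\phi(x)^2\le J(q)+\epsilon_1$.

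**Building the new block.** Suppose that $k$ draws $(x_i,R_i)$ were available. Since $\alpha\to\sqrt q$, the law of large numbers gives $\sum\xi_i^2/k\to h$. It also gives $\sum\phi(x_i)^2\le k(J(q)+2\epsilon_1)$ with probability tending to one. On that event $Y_1$ can be split into vectors $\phi(x_i)\theta^\perp+\sqrt{1-\epsilon_1}\,z_i'^\perp$.

Adding $x_ie+R_i$ to these gives $\xi_i\theta+Z_i$, where the $Z_i$ are standard Gaussian and independent of $\theta$, $D$ and the $\xi_i$. Apply Lemma 1 to this block and append it to $D$. The result is, up to $o(1)$ in total variation, a version of $(t+\delta,s)$. Apply the Bayes rule of that version.

Given $(D,Y_1)$, the resulting action is a randomized statistic of the $k$ draws with $e^{o(n)}$ values. Proposition 3 replaces it by a statistic of $Y_2$, so the draws are not needed. The error is at most the expectation of a test $\varphi$ based on $D$, $Y_1$ and an observation of precision $13\Lambda k$.

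The last two together are a randomization of one observation with precision $K\delta n$, where $K=13\Lambda+h+1$. If $\theta$ is replaced by $m_0$ in that observation, the conditional expectation of $\varphi$ is at most $e^{-\eta'k}$. Take $\eta=\eta'/K$. By (7) and Lemma 2(c), the error tends to zero. ∎

## 5. Approximation to the Signal Plus Noise Observation

The opposite exchange starts from one step of the power method. The step carries a correction of the kind used in message passing (Bayati and Montanari (2011)). Put $\varsigma^2(q)=(2+hq)/(1+hq)\le2$.

**Lemma 3.** *Let $\mathbf B$ consist of $k\to\infty$ columns of a standard version. Let $G$ be independent of $\mathbf B$ given $(v,U_1)$, and suppose that $G$ determines $U_1$ and a unit vector $e$. Put $\alpha=\langle e,v\rangle$. From $\mathbf B$ and $e$ one can compute*

$$\hat y=Av+z+\{\varsigma(\alpha^2)\zeta+o_P(1)\}e,\qquad \frac A{\sqrt k}=\frac{h\alpha}{\sqrt{1+h\alpha^2}}+o_P(1), \tag{12}$$

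*where $\zeta$ is independent of $(v,G)$, and $z$ is independent of $(v,G,A,\zeta)$.*

**Proof.** Write $\mathbf B=v\xi^T+\mathbf Z$ and $x=\mathbf B^Te=\alpha\xi+\mathbf Z^Te$. With a fresh $\zeta_0$, put

$$\hat y=\frac{\mathbf Bx-ke}{\|x\|}+\zeta_0e=Av+z+\Delta e.$$

Here $A=\langle\xi,x\rangle/\|x\|$, $z=(I-ee^T)\mathbf Zx/\|x\|+\zeta_0e$, and $\Delta=(\langle\mathbf Z^Te,x\rangle-k)/\|x\|$. The vector $z$ is standard Gaussian given $(v,G,\xi,\mathbf Z^Te)$. The law of large numbers gives the limit of $A$.

With $b=hU_1^2\alpha^2$, write $\|x\|^2=(1+b)\chi_k^2$. Regression of $\mathbf Z^Te$ on $x$ gives

$$\Delta=\frac{\chi_k^2-k}{\|x\|}+\sqrt{\frac b{1+b}}\,\zeta_1,$$

with $\zeta_1$ independent of $x$. Couple $(\chi_k^2-k)/\sqrt{2k}$ with a standard Gaussian by quantiles. The limiting variance of $\Delta$ is $(2+b)/(1+b)$, as required. ∎

The extra noise along $e$ in (12) does not vanish in total variation. It is removed by using the bound on the number of actions.

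### 5.1. Proof of Proposition 2(b)

Take $K\ge h$ and $\eta\le\epsilon q_0/16$. Split a standard version of $(t+\delta,s)$ into a standard version $D$ of $(t,s)$ and a block $\mathbf B$. Apply Lemma 3 with $e=m/\|m\|$, so that $\alpha\to\sqrt q$.

Put $w=v-m$. Since $e=(v-w)/\|m\|$, a multiple of $e$ is a multiple of $w$ plus a change in $A$. Shrink $\hat y$ by a constant $u$, with $1-\epsilon/2<u^2\le1$, such that $(t,s')$ is smooth for $s'=s+\delta u^2J(q)$. Then apply Lemma 1, with $\zeta$ included in $G$. This yields a computable vector

$$\tilde y=y+\kappa\zeta w+o_P(1),\qquad \kappa^2\le2/q_0,$$

where $\kappa$ is a constant and the remainder is small in norm. The pair $(D,y)$ is covered by Lemma 2 at $(t,s')$, and $\zeta$ is independent of $(v,D,y)$.

Let $m'=\mathbb E(v\mid D,y)$ and $w'=m'-m$. Since $\langle m',m\rangle=\mathbb E(\langle v,m\rangle\mid D,y)$, Lemma 2(a) and (7) give

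$$\|w'\|^2\to q(t,s')-q\le\eta\quad\text{in probability}. \tag{13}$$

The vector $w'$ can be estimated from $(D,\tilde y)$. Let $\epsilon_1>0$ be such that $(t,s_1)$ is smooth, where $s_1=s+(s'-s)/(1+\epsilon_1)$. Let $m_1$ be the posterior mean as a function of $D$ and $y+\sqrt{\epsilon_1}z_1$. As in (13), $\|m_1-m'\|^2\to q(t,s')-q(t,s_1)$ in probability. Replacing $y$ by $\tilde y$ in the argument of $m_1$ shifts $z_1$ by an independent vector of norm $O_P(1)$. By contiguity the limit is unchanged. Letting $\epsilon_1\to0$ slowly gives a statistic $\hat w$ with $\|\hat w-w'\|=o_P(1)$.

Put $\Sigma(x)=(\epsilon/2)I-\kappa^2xx^T$. By (13), both $\Sigma(w')$ and $\Sigma(\hat w)$ are at least $(\epsilon/4)I$ with probability tending to one. Let $T$ be the Bayes rule for the data $(D,y+\sqrt{\epsilon/2}\,z')$. Apply it instead to $(D,\tilde y+\Sigma(\hat w)^{1/2}z')$. Up to $o(1)$ in total variation, its second argument is

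$$y+\kappa\zeta w'+\Sigma(w')^{1/2}z'+\kappa\zeta(v-m'). \tag{14}$$

Condition on $(D,y,\zeta)$ and apply Lemma A.1 to an $N(0,(\epsilon/4)I)$ component of the noise. Up to an arbitrarily small error, the last term of (14) affects the action only through its projection on a subspace of dimension $o(n)$. That subspace does not depend on $v$, so the projection is $o_P(1)$ by Lemma 2(b). The last term can therefore be deleted.

Given $(v,D,y)$, the two middle terms of (14) add up to exactly $N(0,(\epsilon/2)I)$. So the Bayes risk of $(D,y+\sqrt{\epsilon/2}\,z')$ is attained up to $o(1)$. These data can be merged into a version of $(t,s+\delta u^2J(q)/(1+\epsilon/2))$. Since $u^2/(1+\epsilon/2)\ge1-\epsilon$, the claim follows. ∎

### 5.2. Proof of Theorem 2

Let $0<s_0<s_-$. As $(t,\sigma)\to(1,0)$ with $\sigma>0$, the limit points of $J(q(t,\sigma))$ maximize (2). So there is a $t_1<1$ such that $t_1J(q(t_1,\sigma))>s_0$ for all small $\sigma>0$. In particular $q_1:=\inf_{\sigma>0}q(t_1,\sigma)>0$. It suffices to prove that, for all small $\sigma$,

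$$\mathcal R(t_1,2\sigma)\le\mathcal R(0,s_0)\qquad\text{and}\qquad\mathcal R(1,0)\le\mathcal R(t_1,\sigma). \tag{15}$$

**The first inequality.** Put $q_0=q(t_1,\sigma)$, $c=J(q_0)$ and $\epsilon=\sigma/(8h)$. Choose $\delta$ with $t_1/\delta$ an integer and $2K\delta/\eta+h\delta\le\sigma/2$. Follow a path of smooth points from $(t_1-\delta,s)$, where $7\sigma/4\le s\le2\sigma$, until $t=0$.

(i) If (7) fails, go to $(t,s')$ with $K\delta\le s-s'\le2K\delta$.

(ii) If (7) holds, go to $(t-\delta,s')$ with $(1-2\epsilon)J(q)\le(s'-s)/\delta\le(1-\epsilon)J(q)$.

The quantity $q(t,s+K\delta)$ falls by more than $\eta$ in a move of type (i). By (6), it does not rise in a move of type (ii). So there are at most $1/\eta$ moves of type (i). By induction $s\ge\sigma+(t_1-t)c$ on the path, and hence $q\ge q_0$ by (6).

By Proposition 2(b), $\mathcal R(t+\delta,s)$ does not decrease along the path. It is at least $\mathcal R(t_1,2\sigma)$ at the start and at most $\mathcal R(0,t_1c)\le\mathcal R(0,s_0)$ at the end.

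**The second inequality.** Split a standard version of $(1,0)$ into a matrix $\mathbf X$ with $\lfloor t_1n\rfloor$ columns and three blocks with $k=\lfloor(1-t_1)n/3\rfloor$ columns each.

Let $(t_1,\sigma')$ be smooth, and let $m(\mathbf X,Y)$ be the posterior mean in a standard version of that point. With probability tending to one, $\langle m,v\rangle>q_1/2$, and the likelihood ratio of $Y$ against noise, given $(v,U_2)$, is at most $e^{n\sigma'}$. Hence, with probability tending to one,

$$\mathbb P\big(\langle m(\mathbf X,z),v\rangle>q_1/2\mid\mathbf X,v\big)\ge e^{-n\sigma'}/2.$$

Draw $\lceil e^{2n\sigma'}\rceil$ noise vectors $z$ and list the directions of $m(\mathbf X,z)$. With probability tending to one, some listed direction has inner product above $q_1/2$ with $v$.

For the first block $\mathbf B$ and any listed $e$, $\|\mathbf B^Te\|^2$ is distributed as $(1+hU_1^2\langle e,v\rangle^2)\chi_k^2$. Choose the $e$ that maximizes it. If $\sigma'$ is small, a union bound shows that $|\alpha|\ge q_1/4$ with probability tending to one, where $\alpha=\langle e,v\rangle$.

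Multiply $e$ by a fair random sign, and replace $v$ by $\mathrm{sign}(\alpha)v$. This changes neither the loss nor the joint law of $v$ and the sample. So one may assume that $\alpha\ge q_1/4$.

The second block gives an estimate $\hat q=\alpha^2+o_P(1)$. The third gives $\hat y$ as in (12). Shrink $\hat y$ by $u=\{4n\sigma/(kJ(\hat q))\}^{1/2}$, which is at most one with probability tending to one if $\sigma$ is small. Lemma 1 then yields

$$y+\{u\varsigma(\hat q)\zeta+o_P(1)\}e.$$

Here $(\mathbf X,y)$ is a version of $(t_1,4\sigma)$, and $\zeta$ is independent of $(v,\mathbf X,y,e,\hat q)$. Halve this vector and add Gaussian noise with covariance

$$\tfrac34I-\tfrac14u^2\varsigma^2(\hat q)ee^T\ \ge\ \tfrac14I.$$

Jointly with $(v,\mathbf X)$, the result is within $o(1)$ in total variation of $y/2+\sqrt{3/4}\,z'$. This is a version of $(t_1,\sigma)$, and (15) is proved. ∎

### 5.3. Proof of Theorem 3

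Let $\Pi$ be uniform and $N=\lfloor\gamma n\rfloor$, with $\gamma$ small. The actions are the nonzero points of $\gamma^2N^{-1/2}\mathbb Z^N$ with norm at most 2. Their number is at most $(C/\gamma^2)^N\le e^{\epsilon n}$. For a large $M$, take

$$W(v,a)=\frac1M\min\Big(\frac{N\langle a,v\rangle^2}{\|a\|^2},\,M\Big).$$

The aim is thus to find a direction nearly orthogonal to $v$.

Given $Y$, the posterior is invariant under rotations fixing $Y$. Let $\alpha$ and $\beta$ be the cosines of $v$ and $a$ with $Y$, so that $\alpha^2\to s/(s+\gamma)$. Then

$$\sqrt N\langle a,v\rangle/\|a\|=\sqrt N\alpha\beta+\sqrt{(1-\alpha^2)(1-\beta^2)}\,V,$$

where $V$ is symmetric, unimodal, asymptotically $N(0,1)$ and independent of $(\alpha,\beta)$. The loss tends to one if $\beta$ is bounded away from zero. For small $\beta$, the shift can only increase the expected loss. Hence

$$M\mathcal R_{SN}(s)\ge\mathbb E\min\Big(\frac{\gamma\zeta^2}{s+\gamma},M\Big).$$

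By (3), the right side tends to $\gamma\ell/(h^2+h\gamma)$ as $M\to\infty$ and $s\downarrow s_*$.

Let $\mathbf S$ be the sample covariance matrix and $\hat\ell$ its largest eigenvalue. For $h>\sqrt\gamma$, $\hat\ell\to\rho=\ell(1+\gamma/h)$ (Baik and Silverstein (2006)). By Weyl's inequality this also holds along any sequence $h_n\to h$. Put

$$a_0=\frac{(\hat\ell I-\mathbf S)^{1/2}z}{\{\mathrm{trace}(\hat\ell I-\mathbf S)\}^{1/2}}.$$

Then $\|a_0\|\to1$, and the conditional variance of $\sqrt N\langle a_0,v\rangle$ tends to $\vartheta=(\rho-\ell)/(\rho-1)=\gamma\ell/(h^2+\ell\gamma)$. Round the coordinates of $a_0$ to the lattice independently and without bias. This gives

$$M\mathcal R_{SC}\le\frac{\vartheta+\gamma^4}{(1-\gamma^2)^2}=\frac{\gamma\ell}{h^2+h\gamma}\Big(1-\frac\gamma{h^2}+O(\gamma^2)\Big).$$

For small $\gamma$ this is strictly below the previous limit. ∎

## Appendix A

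### A.1. Shifts that a statistic cannot see

**Lemma A.1.** *Let $T(z)$ be a randomized statistic with at most $M$ values, and let $r,\epsilon>0$. There is a subspace $E$ of dimension at most $\epsilon^{-2}e^{r^2}\log M$ such that, for $\|x\|\le r$,*

$$d_{TV}\big(\mathcal L(T(z+x)),\mathcal L(T(z))\big)\le\epsilon+\|P_Ex\|.$$

**Proof.** Let $E$ be spanned by a maximal orthonormal family of vectors $u$ with mutual information $I(T;\langle u,z\rangle)>\epsilon^2e^{-r^2}$. The variables $\langle u,z\rangle$ are independent, so these informations add up to at most $\log M$.

For $x\perp E$, the likelihood ratio of the shift depends only on $\langle x,z\rangle$ and has second moment at most $e^{r^2}$. The Cauchy–Schwarz and Pinsker inequalities then bound the distance by $\epsilon$. A further shift by $P_Ex$ adds at most $\|P_Ex\|$. ∎

### A.2. A positive expansion

Suppose that $F(\theta)=\mathbb Ef(\theta+z/\sqrt s)$, where $f$ is square integrable under $N(0,I/s)$. Then $f$ is unique. Write $f=F^{(s)}$, and let $\|F\|_s$ be its $L^2$ norm. Call $F$ *positive at level $s$* if $F^{(s)}\ge0$. For $s'>s$, $F^{(s')}$ is a Gaussian average of $F^{(s)}$, so positivity persists. If $F_{[d]}$ is the homogeneous part of $F$ of degree $d$, the Hermite expansion gives

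$$\|F\|_s^2=\sum_{d\ge0}s^{-d}\|F_{[d]}\|_1^2. \tag{16}$$

Series of such functions are understood degree by degree.

**Lemma A.2.** *There are absolute constants $j_0,C,c_0$ with the following property. Let $0<\beta\le1/10$ and $s_j=2^j\log(1/\beta)$. If $0\le H^{(1)}\le1$ and $H(0)\le\beta/2$, then $6\beta-H=\sum_{j\ge j_0}F_j$, where $F_j$ is positive at level $s_j$ and $\|F_j\|_{s_j}\le C\beta e^{-c_02^j}$.*

**Proof.** A probability measure whose density with respect to $N(0,I)$ is at most $M$ has a mean of norm at most $\sqrt{2\log M}$. Apply this to the Gaussian average of $H^{(1)}+\beta^2$. It shows that $\log(H^{(s)}+\beta^2)$ is Lipschitz with constant $3\sqrt{\log(1/\beta)}$ for $s\ge2$.

Put $x_j=H^{(s_j)}/\beta$. Let $V=x_j(y+\tau z)$ with $\tau^2\le1/s_j$, and $\bar V=\mathbb EV$. Then $\log(V+\beta)$ is Lipschitz in $z$ with constant $3\cdot2^{-j/2}$. Gaussian concentration and the Poincaré inequality give, for $u>0$,

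$$\mathbb P\big(V+\beta>e^u(\bar V+\beta)\big)\le e^{-2^ju^2/18},\qquad \mathrm{Var}(V)\le C2^{-j}(\bar V+\beta)^2.$$

Let $\Delta=\mathbb E(V-3)_+-(\bar V-3)_+$. For an absolute $c_1>0$, the first bound gives $\Delta\le Ce^{-2c_12^j}$ if $\bar V\le2$. It also gives $\|(V-1)_+\|_2\le Ce^{-2c_12^j}$ if $\bar V\le1/2$. The second bound gives $\Delta\le C2^{-j/2}$ always: use $\Delta\le\mathbb E|V-\bar V|$ if $\bar V\le6$, and $\Delta=\mathbb E(3-V)_+$ with Chebyshev's inequality otherwise.

Following the idea of Nacu and Peres (2005, Lemma 9), define

$$u_j(x)=x+2^{-j/4}(x-1)_+-(1+2^{-j/4})(x-3)_++e^{-c_12^j}.$$

Then $u_j\le6$. Jensen's inequality gives $\mathbb Eu_j(V)\ge u_j(\bar V)-2\Delta$. For large $j$, $u_j-u_{j+1}$ is at least $e^{-c_12^j}/2$ everywhere and at least $2^{-j/4}/10$ on $[2,\infty)$. Hence $\mathbb Eu_j(V)\ge u_{j+1}(\bar V)$ for $j\ge j_0$.

Define $H_j$ by $H_j^{(s_j)}=\beta u_j(x_j)$. Taking $\tau^2=1/(2s_j)$ gives $\bar V=x_{j+1}(y)$, so $H_j-H_{j+1}$ is positive at level $s_{j+1}$. Taking $y=0$ and $\tau^2=1/s_j$ gives $\bar V\le1/2$. Since $|u_j(x)-x|\le(x-1)_++e^{-c_12^j}$, it follows that $\|H_j-H\|_{s_j}\le C\beta e^{-c_12^j}$. By (16), $H_j\to H$ in each degree. The required expansion is

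$$6\beta-H=(6\beta-H_{j_0})+\sum_{j\ge j_0}(H_j-H_{j+1}).\qquad∎$$

### A.3. Proof of Proposition 3

Take $\theta_0=0$. Put $\epsilon_1=\epsilon/13$ and $\beta=\epsilon_1^2$. Fix an integer $b$ with $2/\sqrt b\le\beta^2/4$. For small $\epsilon$, also $\epsilon^{9/2}\le\beta^2/4$.

**One block.** Let $f\ge0$ be a function of $b$ draws, with norm $\|f\|$ in $L^2(P_0^b)$. Put $F(\theta)=\mathbb E_\theta f$. At $\theta=0$ the draws are randomizations of $z_1,\ldots,z_b$, and $F^{(b)}=\mathbb E(f\mid\bar z)\ge0$.

Let $\chi$ have norm one in the $d$th Hermite space of $\sqrt b\,\bar z$, $d\ge1$. Decompose it according to its degrees in $z_1,\ldots,z_b$. The squared norms of the components are the multinomial probabilities for $d$ balls in $b$ cells. So the components with some degree above one have total squared norm at most $d^2/b$.

The remaining components are multilinear. Their conditional expectations given the draws are still orthogonal. The score of a draw is the conditional expectation of $z_i$, so each linear factor is contracted by $\epsilon^{9/2}$. Thus $|\mathbb Ef\chi|\le(\epsilon^{9/2}+d/\sqrt b)\|f\|$. By (16),

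$$\|F-F(0)\|_{4b}\le\sum_{d\ge1}2^{-d}\Big(\epsilon^{9/2}+\frac d{\sqrt b}\Big)\|f\|\le\frac{\beta^2}2\|f\|.$$

Rescale $\theta$ so that level $4b$ becomes level 1.

If $F(0)\le\beta\|f\|$, then $F$ is positive at level 1 with norm at most $2\beta\|f\|$. Otherwise write $F=F(0)+G_+-G_-$, where $G_\pm^{(1)}=(F^{(1)}-F(0))_\pm$. Lemma A.2 applies to $H=G_-/F(0)$, and

$$F=(1-6\beta)F(0)+G_++F(0)(6\beta-H).$$

In both cases $F=F_0+\sum_{j\ge j_0}F_j$. Here $F_0$ is a constant in $[0,\|f\|]$, and $F_j$ is positive at level $s_j$ with norm at most $a_j\|f\|$, where $a_j=C\beta e^{-c_02^j}$. Put $s_0=0$, $a_0=1$ and $\kappa=c_0/(2\log(1/\beta))$. Then $\sum_ja_je^{\kappa s_j}\le1+C\beta$.

**Many blocks.** Let $k'=\lceil k/b\rceil$. Let $0\le f\le1$ be a function of $k'$ blocks, and $F(\theta)=\mathbb E_\theta f$. Apply the expansion to each block in turn, holding the other variables fixed. For $\mathbf j=(j_1,\ldots,j_{k'})$ this produces a nonnegative function of independent observations with precisions $s_{j_1},\ldots,s_{j_{k'}}$. Its $L^2$ norm at $\theta=0$ is at most $\prod_ia_{j_i}$.

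By sufficiency, its expectation $F_{\mathbf j}$ is positive at level $S_{\mathbf j}=\sum_is_{j_i}$, with no larger norm. Therefore

$$F=\sum_{\mathbf j}F_{\mathbf j},\qquad\sum_{\mathbf j}e^{\kappa S_{\mathbf j}}\|F_{\mathbf j}\|_{S_{\mathbf j}}\le e^{C\beta k'}.$$

The expansions converge absolutely in each degree, because $\sum_ja_js_j^{d/2}<\infty$. This justifies integrating them over the other variables.

Let $F^+$ be the finite sum of the terms with $S_{\mathbf j}\le\epsilon_1k'$. It is positive at level $\epsilon_1k'$. Let $d=\lfloor\kappa\epsilon_1k'\rfloor$, and let a superscript $\le d$ denote truncation at degree $d$. For each remaining term, (16) gives

$$\|F_{\mathbf j}^{\le d}\|_{\epsilon_1k'}\le\Big(\frac{S_{\mathbf j}}{\epsilon_1k'}\Big)^{d/2}\|F_{\mathbf j}\|_{S_{\mathbf j}}\le e^{-\kappa\epsilon_1k'/2}e^{\kappa S_{\mathbf j}}\|F_{\mathbf j}\|_{S_{\mathbf j}}.$$

Tripling the level multiplies the norm of the part of degree above $d$ by at most $e^{-\kappa\epsilon_1k'/2}$. For small $\epsilon$, $C\beta\le\eta_1:=\kappa\epsilon_1/4$. Since $\|F\|_{k'}\le1$, it follows that

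$$\|F^{\le d}-F^+\|_{3\epsilon_1k'}\le2e^{-\eta_1k'},\qquad\|F-F^{\le d}\|_{3k'}\le e^{-\eta_1k'}.$$

**The statistic $T'$.** Let $T$ have $M$ values, and apply these bounds to each $F_a(\theta)=\mathbb P_\theta(T=a)$. The polynomials $p_a=(F_a^{\le d})^{(3\epsilon_1k')}$ add up to one. Their negative parts have norm at most $2e^{-\eta_1k'}$. Let $T'=a$ with probability $p_a'=(p_a)_+/\sum_{a'}(p_{a'})_+$, and put $F'_a(\theta)=\mathbb P_\theta(T'=a)$. Since $\sum_a|p_a'-p_a|\le2\sum_a(p_a)_-$,

$$\|F_a'-F_a\|_{3k'}\le(4M+1)e^{-\eta_1k'}.$$

In the original units, for large $k$, the levels $3\epsilon_1k'$ and $3k'$ are at most $\epsilon k$ and $13k$. Put

$$\varphi(\sqrt{13k}\,y)=\frac12\sum_a\big|(F_a'-F_a)^{(13k)}(y)\big|.$$

This is the total variation distance between two probability vectors, so $0\le\varphi\le1$, and (9) follows from the triangle inequality. Its expectation at $\theta=0$ is at most $3M^2e^{-\eta_1k'}$. Take $\eta'=\eta_1/(4b)$. ∎

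## Appendix B

### B.1. The posterior when the signal strength is known

Realize the Gaussian observations on one path $rv+B_r$, where $B$ is a Brownian motion and $r=ns$. Let $m_r$ and $\Gamma_r$ be the posterior mean and covariance given $k$ observations and the path up to $r$. With the innovation Brownian motion $\tilde B$, Itô's formula gives

$$d\log L_n=\langle m_r,d\tilde B_r\rangle+\tfrac12\|m_r\|^2dr,\qquad dm_r=\Gamma_r\,d\tilde B_r. \tag{17}$$

So $n^{-1}\mathbb E\log L_n$ is convex in $s$, with slope $\mathbb E\|m_r\|^2/2$. Also $\int_0^\infty\mathbb E\|\Gamma_r\|_{HS}^2\,dr\le1$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. This use of a Gaussian side observation is standard; see Eldan (2020) and Barbier and Panchenko (2022).

**Lemma B.1.** *Suppose that, for each $s'$, $n^{-1}\log L_n(k_n,s')$ converges in $L^1$ to a nonrandom $f(s')$. Suppose that $f'(s)=q/2$ exists at $s>0$, and that $s_n\to s$. Then* (a) *and* (b) *of Lemma 2 hold for the posterior at $(k_n,s_n)$.*

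**Proof.** Let $m,\Gamma$ correspond to $r=ns_n$, and let $r$ range over $[ns_n,ns_n+nu]$. By convexity and the martingale property, $\limsup_n\sup_r\mathbb E\|m_r-m\|^2\to0$ as $u\downarrow0$. By (17), the average of $\|m_r\|^2$ over this interval converges in probability to $2\{f(s+u)-f(s)\}/u$. Letting $u\downarrow0$ gives $\|m\|^2\to q$.

Choose $r$ in the interval with $\mathbb E\|\Gamma_r\|_{HS}^2\le1/(nu)$. The matrix $\Gamma$ is the conditional mean of $\Gamma_r$ plus the conditional covariance of $m_r$. So the expected sum of its $d$ largest eigenvalues is at most

$$\sqrt{d/(nu)}+\mathbb E\|m_r-m\|^2.$$

This proves (b). The case $d=1$ gives $\langle m,v-m\rangle\to0$, which completes (a). ∎

### B.2. Proof of Proposition 1

Let $L_{n,v}$ be the likelihood ratio at the true $v$. For any prior, $\mathbb E(1/L_n)\le1$ and $\mathbb E(L_n/L_{n,v})\le1$. Hence $n^{-1}\log L_n$ is uniformly integrable. The same bounds for conditional likelihood ratios give

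$$\mathbb E|\log L_n(k',s')-\log L_n(k,s)|\le C(1+|k'-k|+n|s'-s|). \tag{18}$$

**The concentrated case.** Suppose first that $n^{-1}\log L_n(\lfloor tn\rfloor,s)$ concentrates about its mean at all rational $(t,s)$. By (18), along a subsequence it converges in $L^1$ at every point to a Lipschitz function $\Psi$. This function is convex in $s$, and $\Psi(0,\cdot)=\psi$. It is enough to show that $\Psi=\Phi$. In this part of the proof, $q$ denotes $2\partial_s\Psi$.

Let $Q$ be the predictive law of one more observation, and $Q_m=N(0,I+h_nmm^T)$. The increment of $\mathbb E\log L_n$ in $k$ is the expectation of

$$KL(Q,N(0,I))=KL(Q,Q_m)+g(\|m\|^2)+O(\|\Gamma\|_{HS})+o(1).$$

To bound the first term on the right, condition on the score $\xi$ of the new observation. The conditional divergence is at most $\xi^2/2$. It is also at most the $\chi^2$ divergence

$$\mathbb E\exp(\xi^2\langle w,w'\rangle)-1\le\xi^4e^{4\xi^2}\|\Gamma\|_{HS}^2,$$

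where $w,w'$ are independent centered posterior draws. By Lemma B.1 and dominated convergence, the increment tends to $g(q)$ wherever $\partial_s\Psi$ exists. Summing over $k$ gives $\partial_t\Psi=g(q)$ almost everywhere.

Along almost every line of slope $c$, the derivative of $u\mapsto\Psi(t-u,s+uc)$ is $cq/2-g(q)\le g^*(c)$. Hence $\Psi\ge\Phi$.

For the converse, put $q_\epsilon(t,s)=2\{\Psi(t,s+\epsilon)-\Psi(t,s)\}/\epsilon$. This function is Lipschitz and nondecreasing in $s$. Solve $S'(u)=J(q_\epsilon(t-u,S(u)))$ with $S(0)=s$. The map $s\mapsto S(u)$ does not decrease distances, so preimages of null sets are null. For almost every $s$ and $u$, therefore,

$$\frac d{du}\Psi(t-u,S(u))\ge g^*(S'(u))-h(q_\epsilon-q).$$

Integrate in $u$ and use Jensen's inequality to get

$$\Psi(t,s)-\Phi(t,s)\le h\int_0^t(q_\epsilon-q)(t-u,S(u))\,du.$$

Since $q$ is monotone in $s$ and lies in $[0,1]$, $\int_0^\infty(q_\epsilon-q)\,ds\le\epsilon$. As the flow does not decrease distances, the right side has integral at most $ht\epsilon$ over $s$. Let $\epsilon\to0$ to conclude that $\Psi=\Phi$.

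**The general case.** The gradient of $\log L_n$ in $X_i$ has mean square at most $\mathbb E\langle v,X_i\rangle^2$, and its gradient in $Y$ is $\sqrt{ns}\,m$. By the Poincaré inequality, $\mathbb E\,\mathrm{Var}(\log L_n\mid v)\le Cn$. Put $f_n(v;k,s)=n^{-1}\mathbb E(\log L_n(k,s)\mid v)$.

If the proposition fails, then for some $\epsilon>0$, along a subsequence, $|f_n(v;k_n,s_n)-\Phi(t,s)|>\epsilon$ on a set of prior probability above $\epsilon$. Enumerate the rational points. For each $j$, tightness and the pigeonhole principle give a subset, with probability bounded below in $n$, on which $f_n$ oscillates by at most $1/j$ at each of the first $j$ points. By (1), $f_n$ can also be taken within $1/j$ of $\psi$ at those points with $t=0$. Letting $j\to\infty$ slowly gives sets $\Omega_n$ with $\Pi(\Omega_n)\ge n^{-1/2}$.

Condition the prior on $\Omega_n$, and let $L'_n$ be the new likelihood ratio. Under the new law, $n^{-1}\log L_n-f_n\to0$ by Chebyshev's inequality. Moreover $L_n'\le\sqrt n\,L_n$ and $\mathbb E(L_n/L_n')\le1$, so $n^{-1}\log(L_n/L_n')\to0$. The new prior therefore falls under the concentrated case, which did not use symmetry, with the same $\psi$. But $n^{-1}\log L_n'(k_n,s_n)$ stays away from $\Phi(t,s)$. This is a contradiction. ∎

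### B.3. Proof of Lemma 2

Let $U$ collect the unobserved factors. Proposition 1 holds along all sequences $h_n\to h$ and $s_n\to s$. So Lemma B.1 gives (a) and (b) for the posterior given $(D,U)$, whose mean is denoted by $m^U$. To transfer them to $m$ it suffices to show that $\mathbb E\|m-m^U\|^2\to0$. By orthogonality, this follows from $\limsup\mathbb E\|v-m\|^2\le1-q$.

After merging vectors if necessary, $Y=\sqrt{ns}\,\theta+z$, where $\theta$ is $v$ times a factor tending uniformly to one. Let $D_{s'}$ have $s'$ in place of $s$. Comparison with the law at $U=1$ shows that $I(U;D_{s'}\mid v)=o(n)$. By the chain rule, both $I(\theta;D_{s'})$ and $I(v;D_{s'}\mid U)$ are within this amount of $I(v,U;D_{s'})$. Hence

$$n^{-1}I(\theta;D_{s'})\to tg(1)+s'/2-\Phi(t,s').$$

The left side is concave in $s'$, and its derivative is half the minimum mean squared error for $\theta$ (Guo, Shamai and Verdú (2005)). At the smooth point $s$ that error therefore tends to $1-q$. This proves (a) and (b).

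For (c), let $Y'=\sqrt{nu}\,U_2v+z'$. By Proposition 1, its log conditional density given $(D,U)$, relative to $N(0,I)$, is $n\{\Phi(t,s+u)-\Phi(t,s)+o_P(1)\}$. By (a), the corresponding log density of $N(\sqrt{nu}\,m_0,I)$ at $Y'$ is $n\{uq/2+o_P(1)\}$. By convexity, for some $a'<a$ the ratio of the two densities is at most $e^{a'n}$ with probability tending to one. Thus $\mathbb E\varphi(D,Y')\le e^{(a'-a)n}+o(1)$. ∎
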